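# The Finite-State Dimensions of Automatic Subsequences and a Converse to Agafonov's Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

By Agafonov's theorem, every infinite subsequence that a finite automaton selects from a normal sequence is normal. Bienvenu, Gimbert and Pulari extended this to an inequality between finite-state dimensions, for a fixed selector and inputs of dimension close to 1. We fix the input instead, and ask which dimensions can be selected from it by automata that keep a set of positions of positive lower density. For every sequence over a finite alphabet, we determine the infimum of the selected dimensions and the supremum of the selected strong dimensions. For regular sequences, whose two dimensions agree, we determine the closures of both sets of values.

When the input is generic for an ergodic source of positive entropy, we also characterize the stationary sources that these subsequences can approximate in distribution and entropy. In particular, if the letters of such an input are equally frequent, dimensions arbitrarily close to 1 can be selected from it. Finally, we prove a converse to Agafonov's theorem. All the subsequences selected from a sequence with positive lower density have dimension and strong dimension $\alpha>0$ if and only if all its limit measures are mixtures of Bernoulli measures of entropy $\alpha$.

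## 1 Introduction

Finite-state dimension, due to Dai, Lathrop, Lutz and Mayordomo [5], assigns to an infinite sequence $X$ the infimum $\dim_{\rm FS}(X)$ of the lower compression ratios that finite automata achieve on it. The strong dimension $\mathrm{Dim}_{\rm FS}(X)$ is defined in the same way from upper ratios [2]. A sequence is *regular* if the two agree. The sequences of dimension 1 are the normal ones [4, 18].

Agafonov [1] proved that normality survives selection by finite automata. Bienvenu, Gimbert and Pulari [3] characterized finite-state dimension by Markov chains and deduced a quantitative version. For an irreducible selector $\mathcal S$ whose selecting states have stationary mass $\lambda\in(0,1)$, and for $\varepsilon>0$, they obtain
$$\lambda\dim_{\rm FS}(\mathcal S(X))+(1-\lambda)\,\mathrm{Dim}_{\rm FS}(\mathcal S^c(X))\ge\dim_{\rm FS}(X)-\varepsilon$$
whenever $\dim_{\rm FS}(X)$ is close enough to 1. Here $\mathcal S^c$ is the complementary selector. They also observe that a normal sequence diluted with zeros has dimension $1/2$, while automata select from it subsequences of dimensions 0 and 1. The contrast between normal and diluted sequences suggests a question.

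> *Given a sequence, which dimensions can finite automata select from it? For which sequences is there only one?*

Following Kamae and Weiss [12], we consider selections of positive lower density, and we call their outputs *automatic subsequences*. Let $\mathrm{spec}(X)$ and $\mathrm{Spec}(X)$ be the closures of the sets of dimensions and strong dimensions of the automatic subsequences of $X$.

Our first main result describes these sets. For a stationary measure $\mu$, let $K(\mu)$ be the closed convex hull of the distributions of the next symbol given a finite context. Let $h_{\min}(\mu)$ be the least entropy of a member of $K(\mu)$. For ergodic $\mu$ of positive entropy, let $h_{\max}(\mu)$ be the greatest such entropy. We put $h_{\max}=0$ for ergodic measures of entropy zero, and in general take the essential supremum over ergodic components. Theorem 2 states that, for regular $X$,
$$\mathrm{spec}(X)=\Big[\inf_\mu h_{\min}(\mu),\ \inf_\mu h_{\max}(\mu)\Big],\qquad \mathrm{Spec}(X)=\Big[\sup_\mu h_{\min}(\mu),\ \sup_\mu h_{\max}(\mu)\Big],$$
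where $\mu$ ranges over the limit measures of $X$. For arbitrary $X$, both sets are still intervals, and the formulas for $\min\mathrm{spec}(X)$ and $\max\mathrm{Spec}(X)$ still hold. We show that the other two formulas can fail for irregular sequences, and we do not determine those two endpoints in that case.

The upper endpoints are the difficult ones, and they exhibit a jump. Flip each bit of the Thue–Morse sequence independently with probability $p\le 1/2$. For $p=0$ the spectrum is $\{0\}$. For every $p>0$ it is almost surely $[H(p),1]$, where $H(p)$ is the binary entropy.

Our second main result concerns the statistics of the output. Let $X$ be generic for an ergodic measure $\nu$ of positive entropy. Theorem 3 states that the automatic subsequences of $X$ approximate a stationary measure $\kappa$, in distribution and in entropy, exactly when $K(\kappa)\subseteq K(\nu)$.

Our third main result, Theorem 4, identifies the sequences for which Agafonov's theorem holds with both dimensions equal to some $\alpha>0$ in place of 1. They are those whose limit measures are mixtures of Bernoulli measures of entropy $\alpha$.

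The closest earlier converse is due to Seiller and Simonsen [19]. They show that selectors with infinite output preserve genericity for $\mu$ exactly when $\mu$ is a positive Bernoulli measure. Their hypothesis prescribes all word frequencies of the output. Ours prescribes only its dimensions, and the input need not have word frequencies. Theorem 4 can also be viewed as an entropy analogue of Ryll-Nardzewski's theorem [16] that a process whose law is invariant under passing to subsequences is a mixture of i.i.d. processes.

Dimension inequalities for arithmetic progressions appear in [14]. Doty [7] showed that finite-state transducers can raise the dimension of a regular sequence of positive dimension almost to 1. His transducers compress and rewrite their input, whereas a selector can only keep or discard a symbol that it has not yet seen. The principle that conditional probabilities constrain selected frequencies is familiar from imprecise randomness [6], and it underlies the easy half of our bounds. For the other half, we let a selector sample its input at random, using the discarded symbols as its source of randomness. The estimate behind this step is the random coding argument of channel resolvability [10, 11].

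## 2 Preliminaries

Fix an alphabet $\Sigma$ of size $b\ge2$. Logarithms, the entropy $H$ and the divergence $D_{\rm KL}$ are in base $b$. We write $T$ for the shift on $\Sigma^{\mathbb Z}$, $x_{[i,j)}$ for $x_i\cdots x_{j-1}$, and $x_{<t}$ for the past before time $t$. Measures carry the weak topology.

For a stationary measure $\mu$, let $\mu(w)$ be the probability of the word $w$, and let $h(\mu)=\lim_n H_\mu(x_{[0,n)})/n$. Let $P^N_\mu=P^N_\mu(x)$ be the conditional law of $x_{[0,N)}$ given $x_{<0}$. We use the following standard facts (see, for example, [8]).

- **(E1)** The function $h$ is affine and upper semicontinuous. Every bounded function $F$ of stationary measures with these two properties satisfies $F(\int\mu_\omega\,d\omega)=\int F(\mu_\omega)\,d\omega$ for every mixture.
- **(E2)** (Shannon–McMillan–Breiman.) If $\nu$ is ergodic, then $-\frac1n\log\nu(x_{[0,n)})\to h(\nu)$ almost surely.
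- **(E3)** $H_\mu(x_{[0,N)}\mid x_{<0})=Nh(\mu)$.
- **(E4)** The past determines the ergodic component. Hence, for almost every component $\nu$ of $\mu$, we have $P_\mu^N=P_\nu^N$ $\nu$-almost surely.

### 2.1 Finite-State Dimension

A stationary measure $\mu$ is a *limit measure* of $X\in\Sigma^\infty$ if, along some sequence of longer and longer prefixes of $X$, the frequency of every word $w$ tends to $\mu(w)$. The set $\mathcal V(X)$ of limit measures is nonempty and compact. If $\mathcal V(X)=\{\mu\}$, then $X$ is *generic* for $\mu$. We use dimension only through the following characterization.

**Theorem 1** (Lutz, Nandakumar and Pulari [13, Theorem 5.7]). *For every $X\in\Sigma^\infty$,*
$$\dim_{\rm FS}(X)=\inf_{\mu\in\mathcal V(X)}h(\mu),\qquad \mathrm{Dim}_{\rm FS}(X)=\sup_{\mu\in\mathcal V(X)}h(\mu).$$

The statement in [13] is for binary sequences and, as noted there, extends to all bases. The supremum is attained, by (E1).

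Call a nonempty compact set of stationary measures *flat* if $h$ is constant on it. Singletons are flat, and $X$ is regular exactly when $\mathcal V(X)$ is flat.

### 2.2 Prediction Sets

For a possibly empty word $w$ with $\mu(w)>0$, put $\mu(a\mid w)=\mu(wa)/\mu(w)$ for $a\in\Sigma$.

**Definition 1** (Prediction set). The *prediction set* $K(\mu)$ is the closed convex hull of the distributions $\mu(\cdot\mid w)$. We put
$$h_{\min}(\mu)=\min_{p\in K(\mu)}H(p)=\inf_wH(\mu(\cdot\mid w)).$$
For ergodic $\nu$, we put $h_{\max}(\nu)=\max_{p\in K(\nu)}H(p)$ if $h(\nu)>0$, and $h_{\max}(\nu)=0$ otherwise. For general $\mu$, we let $h_{\max}(\mu)$ be the essential supremum of $h_{\max}(\nu)$ over the ergodic components $\nu$ of $\mu$.

The two expressions for $h_{\min}$ agree by concavity. The function $\nu\mapsto h_{\max}(\nu)$ is Borel, since rational convex combinations suffice to compute it. By martingale convergence, $P^1_\mu\in K(\mu)$ almost surely. Together with (E1), (E3) and $h(\nu)\le H_\nu(x_0)$, this gives $h_{\min}\le h\le h_{\max}$.

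### 2.3 Finite-State Selectors

A *selector* $\mathcal S=(Q,q_{\rm in},\delta,S)$ is a deterministic finite automaton with a set $S\subseteq Q$ of selecting states. Its output $\mathcal S(X)$ consists of the symbols read while it is in a state of $S$.

**Definition 2** (Spectra). A selector is *proper* for $X$ if the selected positions have positive lower density. Its output is then an *automatic subsequence* of $X$. The sets $\mathrm{spec}(X)$ and $\mathrm{Spec}(X)$ are the closures of the sets of values of $\dim_{\rm FS}$ and $\mathrm{Dim}_{\rm FS}$ on the automatic subsequences of $X$.

**Definition 3** (Stationary run). A *stationary run* of $\mathcal S$ over $\mu$ is a stationary law $\theta$ of $(q_i,x_i)_{i\in\mathbb Z}$ under which $x$ has law $\mu$ and $q_{i+1}=\delta(q_i,x_i)$. Let $Y_n$ be the word selected at times $0,\dots,n-1$, and put
$$\rho(\theta)=\theta(q_0\in S),\qquad e(\theta)=\lim_n H_\theta(Y_n)/n.$$
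If $\rho(\theta)>0$, let $\theta^{\mathcal S}$ be the law of the two-sided sequence of selected symbols, conditioned on $q_0\in S$.

By subadditivity, the limit defining $e$ is an infimum. Hence $e$ is upper semicontinuous. It is also affine, since mixing two laws changes the average entropy by at most $\log2$. The measure $\theta^{\mathcal S}$ is a factor of the induced system on $\{q_0\in S\}$. It is therefore stationary, and it is ergodic when $\theta$ is.

The *limit runs* of $\mathcal S$ on $X$ are the limit measures of the sequence of state–symbol pairs obtained by running $\mathcal S$ on $X$. Each is a stationary run over a member of $\mathcal V(X)$. By compactness, every member of $\mathcal V(X)$ has a limit run over it. The selector is proper exactly when $\rho>0$ on all limit runs. The time-zero marginals of the limit runs are the limiting distributions $\mathcal W_M(X)$ of [3], where $M$ is the chain induced by the automaton.

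**Lemma 1.** *If $\rho(\theta)>0$, then $e(\theta)=\rho(\theta)h(\theta^{\mathcal S})$. If $\mathcal S$ is proper for $X$, then $\mathcal V(\mathcal S(X))$ consists of the measures $\theta^{\mathcal S}$ with $\theta$ a limit run. Consequently, with $\theta$ ranging over the limit runs,*
$$\dim_{\rm FS}(\mathcal S(X))=\inf_\theta\frac{e(\theta)}{\rho(\theta)},\qquad \mathrm{Dim}_{\rm FS}(\mathcal S(X))=\sup_\theta\frac{e(\theta)}{\rho(\theta)}.$$

*Proof.* The measure $\rho(\theta)\theta^{\mathcal S}$ is linear in $\theta$, and $e=0$ when $\rho=0$. By (E1), it suffices to prove the first claim for ergodic $\theta$.

Let $z$ be the sequence selected at nonnegative times, and let $\zeta$ be its law under $\theta$. Splitting according to the first selection time shows that $\zeta$ is absolutely continuous with respect to the one-sided version of $\theta^{\mathcal S}$. Hence $\zeta(z_{[0,j)})/\theta^{\mathcal S}(z_{[0,j)})$ has a finite positive limit $\zeta$-almost surely. By (E2),
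$$-\tfrac1j\log\zeta(z_{[0,j)})\to h(\theta^{\mathcal S}).$$
These variables exceed $1+t$ with probability at most $b^{-jt}$, so they are uniformly integrable. Thus $H(z_{[0,j)})/j\to h(\theta^{\mathcal S})$.

Each of $Y_n$ and $z_{[0,\lfloor\rho n\rfloor)}$ has conditional entropy at most $\log(n+1)+\mathbb E\big||Y_n|-\lfloor\rho n\rfloor\big|$ given the other. This is $o(n)$ by the ergodic theorem, which proves the first claim.

Now let $\theta$ be a limit run along times $n_j$. Let $A_w$ be the event that $q_0\in S$ and $z$ begins with $w$. For words of a fixed length, these events are open and disjoint. By recurrence, they fill the clopen set $\{q_0\in S\}$ up to a null set. The lower limit of the frequency of each $A_w$ is at least $\theta(A_w)$, and the upper limit of the sum of these frequencies is at most $\rho(\theta)$. So each frequency tends to $\theta(A_w)$.

The word frequencies in the output at time $n_j$ therefore tend to those of $\theta^{\mathcal S}$. Every prefix of $\mathcal S(X)$ is the output at some time, so by compactness all its limit measures arise in this way. Theorem 1 gives the formulas. ∎

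The next lemma is a stationary form of the known fact that finite-state predictors do no better than Markov predictors of large order [9]. Let $\mathcal F=\sigma(x_{<0},q_{\le0})$.

**Lemma 2.** *In a stationary run over $\mu$, the conditional law of $x_{[0,N)}$ given $\mathcal F$ is $P^N_\mu$.*

*Proof.* The $\sigma$-fields generated by $(q_{-n},x_{[-n,0)})$ increase to $\mathcal F$, up to null sets. Therefore $a_n=H(x_0\mid q_{-n},x_{[-n,0)})$ decreases to $H(x_0\mid\mathcal F)$. By the chain rule,
$$\sum_{n<m}a_n=H(x_{[0,m)}\mid q_0)\ge H(x_{[0,m)})-\log|Q|.$$
Hence $H(x_0\mid\mathcal F)\ge h(\mu)=H(x_0\mid x_{<0})$. Equality must hold, so $x_0$ is conditionally independent of $\mathcal F$ given $x_{<0}$. Applying this at times $0,\dots,N-1$ proves the lemma. ∎

**Lemma 3.** *Let $\theta$ be a stationary run over $\mu$ with $\rho(\theta)>0$. Then $K(\theta^{\mathcal S})\subseteq K(\mu)$ and*
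$$h_{\min}(\mu)\le e(\theta)/\rho(\theta)\le h_{\max}(\mu).$$

*Proof.* The event that $q_0\in S$ and the preceding selected symbols spell $w$ belongs to $\mathcal F$. By Lemma 2, $\theta^{\mathcal S}(\cdot\mid w)$ is the average of $P^1_\mu$ over this event, so it lies in $K(\mu)$. This proves the inclusion, and the lower bound follows.

For the upper bound, suppose first that $\theta$ is ergodic, so that $\mu$ is too. The inclusion gives $h(\theta^{\mathcal S})\le\max_{K(\mu)}H$. If $h(\mu)=0$, then $e(\theta)=0$, because $Y_n$ is a function of $(q_0,x_{[0,n)})$. Thus $e(\theta)\le\rho(\theta)h_{\max}(\mu)$. In general, the ergodic decomposition of $\theta$ projects onto that of $\mu$, and we integrate this inequality using (E1). ∎

**Lemma 4.** *Let $S,S'$ be two sets of selecting states in one automaton. Let $\theta$ be a stationary run with $\theta(q_0\in S\triangle S')\le d\le1/2$. Then the corresponding quantities satisfy*
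$$|\rho-\rho'|\le d,\qquad |e-e'|\le\omega(d):=H(d,1-d)+d\log(b+1).$$

*Proof.* The first bound is immediate. For the second, list the positions in $[0,n)$ chosen by at least one of the two selectors. Label each one "both", "only $S$", or "only $S'$, with symbol $a$". Pad the list to length $n$ with "both".

The expected number of other labels is at most $dn$, so by concavity the list has entropy at most $n\omega(d)$. The list and $Y_n$ determine $Y_n'$. Hence $e'\le e+\omega(d)$, and the claim follows by symmetry. ∎

## 3 A Characterization of the Selected Dimensions

In this section we show that the bounds of Lemma 3 are sharp.

**Theorem 2.** *For every $X\in\Sigma^\infty$, the sets $\mathrm{spec}(X)$ and $\mathrm{Spec}(X)$ are intervals, and*
$$\min\mathrm{spec}(X)=\inf_{\mu\in\mathcal V(X)}h_{\min}(\mu),\qquad \max\mathrm{Spec}(X)=\sup_{\mu\in\mathcal V(X)}h_{\max}(\mu).\tag{1}$$
*If $X$ is regular, then also*
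$$\max\mathrm{spec}(X)=\inf_{\mu\in\mathcal V(X)}h_{\max}(\mu),\qquad \min\mathrm{Spec}(X)=\sup_{\mu\in\mathcal V(X)}h_{\min}(\mu).\tag{2}$$

The proof occupies the next four subsections.

### 3.1 Block Selectors

A *rule of length $N$* decides, for each word of length less than $N$, whether the next symbol is selected. We write $f(u)$ for the word that a rule $f$ selects from $u\in\Sigma^N$. There are finitely many rules of each length.

A *block selector of length $L$* cuts its input into blocks of length $L$. To each block it applies a rule determined by the preceding $n$ symbols, for some fixed $n$. Its state holds the last $n+L$ symbols, initialized arbitrarily, and the position modulo $L$, which we call the *phase*.

In a stationary run $\theta$ over $\mu$, the phase is uniform but may be correlated with $x$. Let $\theta_0$ be $\theta$ conditioned on the phase being 0 at time 0. Write $\mathbb E_0$ and $H_0$ for expectation and entropy under $\theta_0$, and let $W=Y_L$ be the output of one block. We have the following properties.

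- **(B1)** $\theta_0\le L\theta$, and under $\theta_0$ the conditional law of $x_{[0,L)}$ given $x_{<0}$ is $P^L_\mu$.
- **(B2)** $\sum_{t=0}^{L-1}\mathbb E_0[\phi\circ T^t]=L\,\mathbb E_\theta\phi$ for bounded measurable $\phi$. In particular, $\mathbb E_0|W|=L\rho(\theta)$.
- **(B3)** $H_0(W\mid x_{<0})-\log(L+1)\le Le(\theta)\le H_0(W)$.

Property (B1) follows from Lemma 2, and (B2) from stationarity.

For (B3), let $W_1,W_2,\dots$ be the outputs of consecutive blocks. Conditioning on the phase and moving the endpoints by less than $L$ changes $H(Y_{mL})$ by a bounded amount. Hence $Le(\theta)=\lim_m H_0(W_1\cdots W_m)/m$, and subadditivity gives the upper bound. The tuple $(W_1,\dots,W_m)$ has entropy at least $mH_0(W\mid x_{<0})$, by the chain rule and the $T^L$-invariance of $\theta_0$. It is determined by its concatenation and its $m$ lengths, which gives the lower bound.

Our selectors forecast the next block and then apply the best rule for that forecast. On a flat set, one forecast serves all measures. We obtain it by the standard method of averaging the conditional distributions of a universal code [15, 20].

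**Lemma 5.** *Let $\mathcal U$ be flat, let $L\ge1$ and let $\varepsilon>0$. There is a function $\widehat P$ of finitely many coordinates of $x_{<0}$, with values in the distributions on $\Sigma^L$, such that $\mathbb E_\mu\|\widehat P-P_\mu^L\|_1\le\varepsilon$ for all $\mu\in\mathcal U$.*

*Proof.* Let $\alpha$ be the value of $h$ on $\mathcal U$, and let $\beta>0$. For each $\mu\in\mathcal U$ there are $l$ and a strictly positive distribution $\sigma$ on $\Sigma^l$ with $\mathbb E_\mu[-\log\sigma(x_{[0,l)})]<l(\alpha+\beta)$. This is an open condition on $\mu$, so finitely many pairs $(l_i,\sigma_i)$, $1\le i\le r$, suffice for all of $\mathcal U$.

Let $n$ be a common multiple of $L$ and the $l_i$ with $\log r\le\beta n$. Put $\sigma=\frac1r\sum_i\sigma_i^{\otimes n/l_i}$. Then $\mathbb E_\mu[-\log\sigma(x_{[0,n)})]\le n(\alpha+2\beta)$ on $\mathcal U$.

Write $\sigma(\cdot\mid w)$ for the law under $\sigma$ of the $L$ symbols following the prefix $w$, and set
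$$\widehat P=\frac Ln\sum_{i=0}^{n/L-1}\sigma(\cdot\mid x_{[-iL,0)}).$$
Convexity of $-\log$, stationarity and the chain rule give $\mathbb E_\mu[-\log\widehat P(x_{[0,L)})]\le L(\alpha+2\beta)$. By (E3), $\mathbb E_\mu D_{\rm KL}(P^L_\mu\|\widehat P)\le2L\beta$. For small $\beta$, Pinsker's inequality completes the proof. ∎

### 3.2 Lowering the Dimension

**Lemma 6.** *Let $\mathcal U$ be flat, and suppose that $h_{\min}(\mu)<s$ for all $\mu\in\mathcal U$. There are a selector and $\eta>0$ such that $e(\theta)\le s\rho(\theta)-\eta$ for every stationary run $\theta$ over a member of $\mathcal U$.*

*Proof.* For each $\mu\in\mathcal U$ there are a word $w$ and a strictly positive distribution $p$ on $\Sigma$ such that
$$\phi(x)=\mathbf 1[x_{[-|w|,0)}=w]\,\big(-\log p(x_0)-s\big)$$
has negative mean under $\mu$. By compactness there are $\eta>0$ and pairs $(w_j,p_j)$, $1\le j\le r$, whose functions satisfy $\min_j\mathbb E_\mu\phi_j\le-3\eta$ on $\mathcal U$. Choose $L$ with $\log(r(L+1))\le\eta L$, and put $\Phi_j=\sum_{t=0}^{L-1}\phi_j\circ T^t$.

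Take $\widehat P$ from Lemma 5. At the start of a block, the selector chooses an index $J$ that minimizes the mean of $\Phi_j$ when the block is drawn from $\widehat P$. It then selects those symbols of the block that follow an occurrence of $w_J$. This is a block selector.

By (B1) and (B2), for $\varepsilon$ small enough,
$$\mathbb E_0\Phi_J\le L\min_j\mathbb E_\mu\phi_j+2L\varepsilon\max_j\|\Phi_j\|_\infty\le-2\eta L.$$
Describe $W$ by giving $J$ and $|W|$, and then coding its symbols with $p_J$. This yields
$$H_0(W)\le\log(r(L+1))+\mathbb E_0\Phi_J+s\,\mathbb E_0|W|\le L(s\rho(\theta)-\eta).$$
Now apply (B3). ∎

### 3.3 Raising the Dimension

We work with a general cost function, which will also be needed in Section 4. Fix $k\ge1$ and $c:\Sigma^k\to\mathbb R$. Extend $c$ to words whose length is a multiple of $k$ by summing over consecutive blocks of length $k$. A *$k$-rule* is a rule all of whose outputs have such lengths.

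For a distribution $P$ on $\Sigma^N$, let $u$ have law $P$ and define
$$\Gamma_N(P)=\max_f\big\{H_P(f(u))-\mathbb E_P\,c(f(u))\big\},$$
where $f$ ranges over the $k$-rules of length $N$. This function is continuous. It is nonnegative because a rule may select nothing. Ties between rules are always broken in a fixed order.

A distribution $R$ on $\Sigma^k$ is *$\nu$-admissible* if the next-symbol law $R(\cdot\mid y)$ lies in $K(\nu)$ for every prefix $y$ with $|y|<k$ and $R(y)>0$. An ergodic measure $\nu$ is *profitable* if $h(\nu)>0$ and $H(R)>\mathbb E_Rc$ for some $\nu$-admissible $R$. When $k=1$ and $c$ is a constant $s\ge0$, this says exactly that $h_{\max}(\nu)>s$.

We first allow the rule to be random.

**Lemma 7.** *Let $\nu$ be ergodic, let $R$ be $\nu$-admissible, and let $\varepsilon>0$. There are $\ell$ and a random rule $F$ of length $\ell$, always selecting exactly $k$ symbols, such that the laws $R_v$ of $F(v)$ satisfy*
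$$\sum_{v\in\Sigma^\ell}\nu(v)\,\|R_v-R\|_1<\varepsilon.$$

*Proof.* Suppose first that $k=1$ and $R=\nu(\cdot\mid w)$. Draw $I$ uniformly from $\{1,\dots,\lceil\ell\nu(w)\rceil\}$, and select the symbol following the $I$-th occurrence of $w$. If the last position is reached with nothing selected, select it.

By the ergodic theorem, the number of occurrences of $wa$ in $v$, divided by $\ell$, tends in probability to $\nu(wa)$. So the error tends to 0 as $\ell\to\infty$. Mixing such rules gives the claim for every $R\in K(\nu)$ and all sufficiently large $\ell$.

For general $k$, cut the input into $k$ long pieces of equal length. Having selected $y$ from the first $|y|$ pieces, apply to the next piece an independent random rule for $R(\cdot\mid y)$. If $R(y)=0$, use any member of $K(\nu)$ instead. By coupling, the total error is at most the sum of the errors of these finitely many rules. ∎

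Positive entropy allows us to remove the randomness, at the price of selecting a smaller fraction of the input.

**Lemma 8.** *Suppose that a set of ergodic components of $\mu$ of positive measure consists of profitable measures. Then*
$$\liminf_{N\to\infty}\tfrac1N\,\mathbb E_\mu\Gamma_N(P^N_\mu)>0.$$

*Proof.* Since $\Gamma_N\ge0$, Fatou's lemma and (E4) reduce the claim to a single profitable ergodic measure $\nu$. By Lemma 7 and continuity, there is a random rule $F$ of some length $\ell$, selecting exactly $k$ symbols, with
$$\gamma:=\sum_v\nu(v)\big(H(R_v)-\mathbb E_{R_v}c\big)>0.$$
Let $B$ be the largest finite value of $-\log R_v(y)$. Choose an integer $d$ with $d\,h(\nu)>B$.

Put $m=\lfloor N/(d+\ell)\rfloor$. Write the first $(d+\ell)m$ input symbols as $UV$, where $|U|=dm$ and $V=V_1\cdots V_m$ with $|V_i|=\ell$. Independently of the input, draw a table $\mathbf F=(F_{u,i})$ of independent copies of $F$, indexed by $u\in\Sigma^{dm}$ and $1\le i\le m$.

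Each value of the table defines a deterministic $k$-rule of length $N$. This rule reads $U$ without selecting, applies $F_{U,i}$ to each $V_i$, and ignores the remaining symbols. Its output is $Y=Z_U$, where
$$Z_u=F_{u,1}(V_1)\cdots F_{u,m}(V_m).$$
Given $(U,V)$, the words $Z_u$ are independent, with common law $R_V=R_{V_1}\otimes\dots\otimes R_{V_m}$.

Let $\pi(u\mid v)=\nu(uv)/\nu(v)$. Then
$$\begin{aligned}H(Y\mid V,\mathbf F)&=-\mathbb E\log\sum_u\pi(u\mid V)\,\mathbf 1[Z_u=Y]\\&\ge-\mathbb E\log\big(\pi(U\mid V)+R_V(Y)\big)\\&\ge\mathbb E\min\{-\log\pi(U\mid V),\,-\log R_V(Y)\}-1.\end{aligned}$$
The second line is Jensen's inequality conditionally on $(U,V,Y)$: for $u\ne U$, the event $Z_u=Y$ has conditional probability $R_V(Y)$.

Applying (E2) to $UV$ and to $V$ shows that $-\frac1m\log\pi(U\mid V)\to d\,h(\nu)>B$ in probability. On the other hand, $0\le-\log R_V(Y)\le Bm$ almost surely. Therefore
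$$H(Y\mid\mathbf F)\ge H(Y\mid V,\mathbf F)\ge\mathbb E[-\log R_V(Y)]-o(m)=m\sum_v\nu(v)H(R_v)-o(m).$$
Also $\mathbb E\,c(Y)=m\sum_v\nu(v)\mathbb E_{R_v}c$. Hence some fixed table gives $H(Y)-\mathbb E\,c(Y)\ge\gamma m-o(m)$.

For this table, $Y$ is a function of $x_{[0,N)}$. By data processing and (E3),
$$H(Y)-H(Y\mid x_{<0})\le H(x_{[0,N)})-Nh(\nu)=o(N).$$
We conclude that $\mathbb E_\nu\Gamma_N(P^N_\nu)\ge H(Y\mid x_{<0})-\mathbb E\,c(Y)\ge\gamma m-o(N)$. ∎

It remains to build a single automaton that works for all measures of a flat set, however its phase is correlated with the input.

**Lemma 9.** *Let $\mathcal U$ be flat, and suppose that every $\mu\in\mathcal U$ satisfies the hypothesis of Lemma 8. There are $\eta>0$ and a block selector of some length $L$, using only $k$-rules, such that*
$$e(\theta)\ge\tfrac1L\,\mathbb E_0\,c(W)+\eta$$
*for every stationary run $\theta$ over a member of $\mathcal U$. Every such run has $\rho(\theta)>0$.*

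*Proof.* Put
$$G_N(\mu)=\tfrac1N\big(\mathbb E_\mu\Gamma_N(P^N_\mu)-\log(N+1)\big).$$
By Lemma 5, $\mathbb E_\mu\Gamma_N(P^N_\mu)$ is a uniform limit on $\mathcal U$ of continuous functions of the form $\mathbb E_\mu\Gamma_N(\widehat P)$. Thus $G_N$ is continuous on $\mathcal U$. Lemma 8 and compactness give $N_0$ and $\eta>0$ with $\max_{N\le N_0}G_N\ge4\eta$ on $\mathcal U$.

Let $C=\max_{N\le N_0}\big(\|\Gamma_N\|_\infty+\log(N+1)\big)$. Choose $L\ge N_0$ with $C+\log(L+1)\le2\eta L$.

Take a forecast $\widehat P$ for length $L$ from Lemma 5. In each block, the selector applies a rule attaining $\Gamma_L(\widehat P)$. The finitely many functions in the maximum defining $\Gamma_L$ are bounded and uniformly continuous. Moreover, $\mathbb E_0\|\widehat P-P^L_\mu\|_1\le L\varepsilon$ by (B1). So, if $\varepsilon$ is small enough, every stationary run over any $\mu\in\mathcal U$ satisfies
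$$H_0(W\mid x_{<0})-\mathbb E_0\,c(W)\ge\mathbb E_0\Gamma_L(P^L_\mu)-\eta L.\tag{3}$$

To bound the right side, fix $\mu$ and choose $N\le N_0$ with $G_N(\mu)\ge4\eta$. Put $\phi=\Gamma_N(P^N_\mu)-\log(N+1)$, so that $|\phi|\le C$.

Fix a past $x_{<0}$ and a residue $j$ modulo $N$. For each $t\equiv j$ with $0\le t\le L-N$, apply to $x_{[t,t+N)}$ a rule attaining $\Gamma_N(P_\mu^N(T^tx))$. Since the past is fixed, this choice depends only on $x_{[0,t)}$. Selecting nothing elsewhere, we obtain a $k$-rule of length $L$.

Let $W_t$ be the outputs of these pieces. Their costs add. Under $P_\mu^L$, their concatenation has entropy at least $\sum_t\big(H(W_t\mid x_{[0,t)})-\log(N+1)\big)$, by the argument for (B3). Hence, almost surely,
$$\Gamma_L(P^L_\mu)\ge\sum_{\substack{0\le t\le L-N\\ t\equiv j}}\mathbb E_\mu[\phi\circ T^t\mid x_{<0}].$$
Average over $j$ and take expectations under $\theta_0$. By (B1) and (B2),
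$$\mathbb E_0\Gamma_L(P^L_\mu)\ge\frac1N\sum_{t=0}^{L-N}\mathbb E_0[\phi\circ T^t]\ge\frac LN\,\mathbb E_\mu\phi-C\ge4\eta L-C.\tag{4}$$

Combining (B3), (3) and (4) gives
$$Le(\theta)\ge\mathbb E_0\,c(W)+3\eta L-C-\log(L+1)\ge\mathbb E_0\,c(W)+\eta L.$$
If $\rho(\theta)$ were zero, both $e(\theta)$ and $\mathbb E_0\,c(W)$ would vanish, contradicting this inequality. ∎

For $k=1$ and constant cost $s\ge0$, Lemma 9 takes the following form. If $h_{\max}>s$ throughout a flat set, then some selector and some $\eta>0$ satisfy
$$e(\theta)\ge s\rho(\theta)+\eta\tag{5}$$
for all stationary runs over that set.

### 3.4 Proof of the Characterization

*Proof of Theorem 2.* *(The spectra are intervals.)* Let $\mathcal S$ and $\mathcal S'$ be proper for $X$, and let $\rho_0>0$ be the lower density of the positions selected by $\mathcal S$. Fix $n\ge2$. For $0\le j\le n$, let $\mathcal T_j$ select position $t$ if $\mathcal S$ does, or if $\mathcal S'$ does and $t\bmod n<j$.

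These selectors share one product automaton, and all of them have $\rho\ge\rho_0$ on every limit run. By Lemmas 1 and 4, and since $e\le\rho$, the dimensions of consecutive outputs $\mathcal T_j(X)$ differ by at most $(\omega(1/n)+1/n)/\rho_0$. The same holds for their strong dimensions.

Now let $n\to\infty$. Each spectrum contains the interval between the value for $\mathcal S$ and the value for the union of $\mathcal S$ and $\mathcal S'$. The same is true with the two selectors exchanged, so each spectrum is an interval.

*(The bounds.)* For every proper $\mathcal S$, Lemmas 1 and 3 give
$$\inf h_{\min}\le\dim_{\rm FS}(\mathcal S(X))\le\inf h_{\max},\qquad \sup h_{\min}\le\mathrm{Dim}_{\rm FS}(\mathcal S(X))\le\sup h_{\max},$$
where the infima and suprema are over $\mathcal V(X)$. An upper bound equal to zero is trivially sharp.

*(Sharpness in (2).)* If $X$ is regular, then $\mathcal V(X)$ is flat. For $0\le s<\inf h_{\max}$, inequality (5) gives a proper selector with $\dim_{\rm FS}(\mathcal S(X))\ge s$. For $s>\sup h_{\min}$, Lemma 6 gives a selector with $0\le e\le s\rho-\eta$ on all limit runs. This selector is proper, and $\mathrm{Dim}_{\rm FS}(\mathcal S(X))\le s$.

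*(Sharpness in (1).)* Let $\mu\in\mathcal V(X)$ and $0\le s<h_{\max}(\mu)$. Apply (5) to the flat set $\{\mu\}$. The resulting selector need not be proper for $X$, so we make it select every $n$-th position as well. For large $n$, Lemma 4 shows that $e\ge s\rho$ still holds on all stationary runs over $\mu$. One of these is a limit run, so the output has strong dimension at least $s$.

For $s>h_{\min}(\mu)$, the same argument with Lemma 6 gives an automatic subsequence of dimension at most $s$. ∎

The result is simplest for generic sequences of ergodic measures.

**Corollary 1.** *Let $X$ be generic for an ergodic measure $\nu$. If $\dim_{\rm FS}(X)=0$, both spectra equal $\{0\}$. Otherwise both equal $\{H(p):p\in K(\nu)\}$. In the latter case, if all letters have frequency $1/b$ in $X$, then $X$ has automatic subsequences of dimension arbitrarily close to 1.*

*Proof.* The sequence is regular, and $K(\nu)$ is a convex set containing its distribution of letters. Apply Theorem 2. ∎

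For binary sequences, we identify a distribution with the probability it gives to 1. The diluted sequence $r_10r_20\cdots$, with $r$ normal, has $K=[0,1/2]$. Its spectrum is therefore all of $[0,1]$.

The Thue–Morse sequence with independent flips of probability $p\in(0,1/2]$ is almost surely generic for an ergodic measure of entropy $H(p)$. For this measure, $1/2\in K\subseteq[p,1-p]$. This gives the spectrum $[H(p),1]$ stated in the introduction.

The characterization of dimension in [3] averages a divergence over the states of a Markov chain. Replacing the average by a maximum gives the bottom of the spectrum.

**Corollary 2.** *For every $X\in\Sigma^\infty$,*
$$\min\mathrm{spec}(X)=1-\sup_M\ \sup_{\xi\in\mathcal W_M(X)}\ \max_{q:\,\xi(q)>0}D_{\rm KL}\big(\xi(\cdot\mid q)\,\|\,\mathrm{unif}\big).$$
*Here $M$ ranges over the irreducible fair chains induced by finite automata, and $\xi(\cdot\mid q)$ is the law of the symbol read in state $q$.*

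*Proof.* By Lemma 2, each $\xi(\cdot\mid q)$ lies in $K(\mu)$ for some $\mu\in\mathcal V(X)$. Conversely, every $\mu(\cdot\mid w)$ arises from the automaton that remembers the last $|w|$ symbols. Now use (1) and the identity $D_{\rm KL}(p\|\mathrm{unif})=1-H(p)$. ∎

## 4 Selection of a Prescribed Source

For an ergodic source of positive entropy, the prediction set also determines which statistics can be approximated by selection.

**Theorem 3.** *Let $X$ be generic for an ergodic measure $\nu$ with $h(\nu)>0$, and let $\kappa$ be a stationary measure on $\Sigma^{\mathbb Z}$. The following are equivalent.*

1. *$K(\kappa)\subseteq K(\nu)$.*
2. *There are automatic subsequences $X^{(k)}$ of $X$ such that, for every choice of $\kappa_k\in\mathcal V(X^{(k)})$, we have $\kappa_k\to\kappa$ and $h(\kappa_k)\to h(\kappa)$ as $k\to\infty$.*

*Proof.* *(Forward direction.)* Fix $k$, and let $R$ be the law of $x_{[0,k)}$ under $\kappa$. It is $\nu$-admissible. For $0<\varepsilon<1$, put
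$$R'=(1-\varepsilon)R+\varepsilon\,\mathrm{unif},\qquad\beta=-2\log(1-\varepsilon),\qquad c(y)=-\log R'(y)-\beta.$$
Then $\mathbb E_Rc\le H(R)-\beta/2$, so $\nu$ is profitable. Lemma 9, applied to $\{\nu\}$, gives a block selector $\mathcal S$ that is proper for $X$.

Let $\theta$ be any limit run. Cut $W$ into blocks of length $k$, and let $n_y(W)$ be the number of them equal to $y$. By (B2),
$$R^*(y)=\frac{k\,\mathbb E_0\,n_y(W)}{L\rho(\theta)}$$
is a distribution on $\Sigma^k$. Lemmas 1 and 9 give
$$k\,h(\theta^{\mathcal S})\ge\mathbb E_{R^*}c=H(R^*)+D_{\rm KL}(R^*\|R')-\beta.$$

In the other direction, describe $W_1\cdots W_m$ by giving its length and coding each block of length $k$ with $R^*$. This bounds its entropy by $\log(mL+1)+mL\rho(\theta)H(R^*)/k$. Hence $k\,h(\theta^{\mathcal S})\le H(R^*)$. The two bounds together give
$$D_{\rm KL}(R^*\|R')\le\beta,\qquad |k\,h(\theta^{\mathcal S})-H(R^*)|\le\beta.$$
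By Pinsker's inequality, we can therefore choose $\varepsilon$ so small that every limit run satisfies $\|R^*-R\|_1\le1/k$ and $|h(\theta^{\mathcal S})-H(R)/k|\le1/k$.

The selector uses only $k$-rules. So $R^*$ is the limiting distribution of the aligned blocks of length $k$ in $\mathcal S(X)$, along the times defining $\theta$. Occurrences of a word $w$ that cross a boundary between these blocks have frequency at most $|w|/k$. Thus
$$|\theta^{\mathcal S}(w)-\kappa(w)|\le\|R^*-R\|_1+|w|/k.$$
Take $X^{(k)}=\mathcal S(X)$. Since $H(R)/k\to h(\kappa)$, Lemma 1 gives statement 2.

*(Converse direction.)* Suppose that $\kappa(w)>0$. By Lemmas 1 and 3, $\kappa_k(\cdot\mid w)\in K(\nu)$ for all large $k$. These distributions tend to $\kappa(\cdot\mid w)$, and $K(\nu)$ is closed and convex. ∎

## 5 A Converse to Agafonov's Theorem

Call a stationary measure *$\alpha$-Bernoulli* if almost all its ergodic components are product measures $p^{\mathbb Z}$ with $H(p)=\alpha$. On the binary alphabet, these are the mixtures of the coins with biases $p$ and $1-p$, where $H(p)=\alpha$.

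**Lemma 10.** *Let $h(\mu)=\alpha>0$. Then $h_{\max}(\mu)=\alpha$ if and only if $\mu$ is $\alpha$-Bernoulli. In that case $h_{\min}(\mu)=\alpha$ as well.*

*Proof.* Suppose that $h_{\max}(\mu)=\alpha$. Almost every component satisfies $h(\nu)\le h_{\max}(\nu)\le\alpha$, and the entropies $h(\nu)$ average to $\alpha$. Hence $h(\nu)=\alpha>0$ almost surely, and
$$\alpha=H_\nu(x_0\mid x_{<0})\le H_\nu(x_0)\le h_{\max}(\nu)\le\alpha.$$
So $x_0$ is independent of the past under $\nu$, and $\nu$ is a product measure.

Conversely, $K(p^{\mathbb Z})=\{p\}$, so an $\alpha$-Bernoulli measure has $h_{\max}=\alpha$. Each $\mu(\cdot\mid w)$ is then an average of distributions of entropy $\alpha$. Concavity gives $h_{\min}(\mu)\ge\alpha$, and $h_{\min}\le h$ gives equality. ∎

**Theorem 4.** *Let $X\in\Sigma^\infty$ and $0<\alpha\le1$.*

1. *Every automatic subsequence of $X$ has dimension and strong dimension $\alpha$ if and only if every limit measure of $X$ is $\alpha$-Bernoulli.*
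2. *Suppose that $X$ is regular of dimension $\alpha$. Then some automatic subsequence has dimension greater than $\alpha$ if and only if no limit measure of $X$ is $\alpha$-Bernoulli.*
3. *Suppose that $\mathrm{Dim}_{\rm FS}(X)=\alpha$. If no automatic subsequence has larger strong dimension, then none has smaller strong dimension.*

*Proof.* For statement 1, suppose first that both dimensions always equal $\alpha$. The sequence $X$ is one of its own automatic subsequences, so $h=\alpha$ on $\mathcal V(X)$. By (1), $h_{\max}\le\alpha$ on $\mathcal V(X)$, and Lemma 10 applies. Conversely, if all limit measures are $\alpha$-Bernoulli, then $h_{\min}=h_{\max}=\alpha$ on $\mathcal V(X)$. Lemmas 1 and 3 give the claim.

For statement 2, an $\alpha$-Bernoulli limit measure forces $\max\mathrm{spec}(X)\le\alpha$, by (2). If there is none, then $h_{\max}>\alpha$ throughout the flat set $\mathcal V(X)$. Inequality (5) with $s=\alpha$ then gives an automatic subsequence of dimension at least $\alpha+\eta$.

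For statement 3, choose $\mu\in\mathcal V(X)$ with $h(\mu)=\alpha$. The hypothesis and (1) give $h_{\max}(\mu)=\alpha$, so $h_{\min}(\mu)=\alpha$ by Lemma 10. Every proper selector has a limit run over $\mu$, and Lemmas 1 and 3 complete the proof. ∎

The case $\alpha=0$ is different. By (1), all automatic subsequences of a sequence of strong dimension zero have strong dimension zero, with no further condition.

For $\alpha=1$, statement 1 is Agafonov's theorem, because a selector with infinite output on a normal sequence is proper for it. Indeed, the input contains every word, so the run enters a closed strongly connected component. That component contains a selecting state. By Lemma 2, the state distribution of any limit run is stationary for the fair chain, and so gives that state positive mass.

### 5.1 Necessity of Regularity

We finish with two binary examples showing that each formula in (2) can fail for irregular sequences. Both use a source that reacts to the selector, in the manner of Santha and Vazirani [17].

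List the selectors as $\mathcal S_1,\mathcal S_2,\dots$, with each one appearing infinitely often. We generate $X$ at random, starting from $X_0=0$. Stage $j$ consists of the positions in $[j!,(j+1)!)$. A position in stage $j$ is *marked* if $\mathcal S_j$, run from the beginning of $X$, selects it. Whether a position is marked depends only on earlier bits.

All claims below hold almost surely. They use countably many applications of the strong law for bounded martingale differences.

**Example 1 (A dimension that selection cannot change).** Fix $0<p<1/2$. Unmarked bits are fair. Successive marked bits equal 1 with probabilities $p,1-p,p,1-p,\dots$.

The strong law gives $K(\mu)\subseteq[p,1-p]$ for every $\mu\in\mathcal V(X)$. So every automatic subsequence has dimension at least $H(p)$.

Let $\mathcal S$ be proper. At the ends of the stages assigned to $\mathcal S$, all but a vanishing fraction of its output comes from the current stage. These output prefixes therefore differ from an alternating word in a fraction $p+o(1)$ of their positions. Some limit measure of $\mathcal S(X)$ is thus the law of the sum modulo 2 of a periodic process and a stationary binary process of mean $p$. Its entropy is at most $H(p)$. Hence
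$$\mathrm{spec}(X)=\{H(p)\}.$$

Nevertheless, $h_{\max}(\mu)=1$ for every $\mu\in\mathcal V(X)$. To see this, let $p_t$ be the conditional probability that $X_t=1$. By alternation, $|\sum(p_t-1/2)|\le1/2$ on every interval of positions. Orthogonality of the differences $X_t-p_t$ then gives
$$\mathbb E\Big[\Big(\sum_{i=t}^{t+n-1}(X_i-\tfrac12)\Big)^2\ \Big|\ X_0,\dots,X_{t-1}\Big]\le\frac n2+\frac12\le n.$$
Apply the strong law separately to each residue class of $t$ modulo $n$. We obtain $\mathbb E_\mu\big(\frac1n\sum_{i=0}^{n-1}x_i-\frac12\big)^2\le1/n$ for all $n$ and all $\mu\in\mathcal V(X)$.

So almost every component $\nu$ of $\mu$ has $\nu(1)=1/2$. It also has positive entropy, by (E4) and the inclusion $K(\mu)\subseteq[p,1-p]$. Thus $h_{\max}(\mu)=1$, and the first formula in (2) fails.

No limit measure of this sequence is $H(p)$-Bernoulli. The example therefore also shows that strong dimension cannot be omitted from statement 1 of Theorem 4, nor regularity from statement 2.

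**Example 2 (Predictability that selection cannot isolate).** Let $X_t$ be fair if $t$ is marked and $X_{t-1}=0$, and let $X_t=0$ otherwise. The word $11$ never occurs. Every limit measure thus has $\mu(1)=0$ or $\mu(1\mid1)=0$, and so $h_{\min}=0$ on $\mathcal V(X)$.

Let $\mathcal S$ be proper, and let $\theta$ be a limit run along the ends of stages assigned to $\mathcal S$. Put $A=\{q_0\in S,\ x_{-1}=0\}$. The strong law gives $\theta(x_0=1\mid\mathcal F)=\frac12\mathbf 1_A$. Consequently,
$$\rho(\theta)\le\theta(A)+\theta(x_{-1}=1)=\tfrac32\,\theta(A).$$
The previously selected symbols are $\mathcal F$-measurable, so $h(\theta^{\mathcal S})\ge\theta(A)/\rho(\theta)\ge2/3$. Hence $\min\mathrm{Spec}(X)\ge2/3$, and the second formula in (2) fails.
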